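\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}

\title{The Price of a Unique Outcome in Aggregating Preferences by Cycle Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkinson, Ganz, Hochbaum and Orlin aggregate pairwise votes by deleting cycles of votes until the rest is acyclic. Their strong maximum circulation yields a unique partial order, but it deletes as many votes as cycle removal possibly can. We determine how much better another method can be, in the worst case over all vote graphs with $n$ alternatives. We formalize uniqueness as \emph{neutrality}: the method returns one partial order, which does not depend on the names of the alternatives. The strong maximum circulation may remove $n/2$ times as many votes as a minimum maximal circulation. We construct vote graphs on which every neutral method, whatever its running time, removes $(1/2-o(1))n$ times as many. If one counts the votes that are kept, the strong maximum circulation may lose a factor of $n-1$. For this measure we find the best factor of a neutral method exactly, for every $n\ge 3$. It equals $n-\sqrt{2n}+O(1)$ and is attained in polynomial time. Methods that are not neutral but depend continuously on the votes also lose a linear factor in both measures.
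\end{abstract}

\section{Introduction}

A group that compares alternatives in pairs will often contradict itself, and some of its votes must be set aside before the others can be read as a ranking. \citet{aghO} proposed to set aside only votes that cancel each other around cycles. In the \emph{vote graph}, where the capacity of arc $(i,j)$ is the number of votes for $i$ over $j$, this means subtracting a circulation that leaves an acyclic graph. Such a circulation is called \emph{maximal}, and the votes that remain define a partial order.

Atkinson et al.\ examined the two extreme choices. A \emph{minimum maximal circulation} discards the fewest votes, but it is NP-hard to find, and two optimal solutions may rank a pair of alternatives in opposite ways. Their \emph{strong maximum circulation} is computed efficiently and determines a unique partial order, but it discards the most votes. They closed by observing that other methods with a unique outcome can discard fewer votes, for instance by first cancelling the cycles of length two, and they proposed a search for further methods of this kind.

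We ask how far that search can go. Any method can be made single-valued by breaking ties alphabetically, but this would defeat the purpose of uniqueness, which is to treat the alternatives equitably. We therefore study \emph{neutral} rules, for which renaming the alternatives only renames them in the resulting partial order. Every optimization criterion that ignores names and has a unique optimal partial order gives a neutral rule.

We compare a rule with the minimum maximal circulation in two ways. Its \emph{removal ratio} is the largest factor by which it removes too many votes, and its \emph{retention ratio} is the largest factor by which it keeps too few. Both are taken over all vote graphs with $n\ge3$ alternatives. For the strong maximum circulation the ratios are $n/2$ and $n-1$, the worst that any rule can have. Nevertheless, no neutral rule improves the leading term of either one. Our results are as follows.

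\begin{enumerate}
\item Every neutral rule has removal ratio $(1/2-o(1))n$. There are vote graphs in which it suffices to remove a $(2+o(1))/n$ fraction of the votes, while every neutral rule removes a $1-o(1)$ fraction (Theorem~\ref{thm:removal}).
\item Every neutral rule has retention ratio at least
\begin{equation}\label{eq:kappa}
\kappa(n)=\max_{a\in\{1,\dots,n-1\}}\Big(n+\frac12-\frac{n-1}{a}-\frac a2\Big)=n-\sqrt{2n}+O(1)
\end{equation}
(Theorem~\ref{thm:retention}).
\item There is a neutral polynomial-time rule whose retention ratio is exactly $\kappa(n)$ (Theorem~\ref{thm:algorithm}).
\item The loss is not caused only by exact ties. Every rule that depends continuously on the votes, neutral or not, has removal ratio at least $(n-2)/4$ for $n\ge5$, and retention ratio at least $\kappa(n)$ (Proposition~\ref{prop:ring} and Theorem~\ref{thm:retention}).
\end{enumerate}

The only earlier lower bound of this type that we know is computational. \citet{aghO} showed that, under the Unique Games Conjecture, it is NP-hard to achieve a constant removal ratio. (A proof of that conjecture has since been announced by \citealp{openai}.) The bounds here are linear in $n$, and they use no complexity assumption and no limit on running time. The uniqueness property of the strong maximum circulation was recently placed in a more general setting by \citet{benameur}.

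It is classical that symmetric elections constrain neutral rules \citep[see, e.g.,][]{moulin}. Comparing the best symmetric solution of an optimization problem with its best solution is the idea behind the symmetry gap of \citet{vondrak}. Our main construction uses a blocking flow \citep{dinitz} of small value; finding the smallest one is the subject of the minimum maximal flow problem \citep{shi}. The construction starts from a maximal matching, in a graph of subsets, that is determined by one distinguished element. Matchings of this kind appear in hardness proofs for minimum maximal matching \citep{dlm}, a problem whose bipartite case is treated by \citet{dmm}.

Section~\ref{sec:prelim} fixes the definitions and computes the two ratios of the strong maximum circulation. Sections~\ref{sec:removal} and~\ref{sec:retention} prove the lower bounds for the votes removed and the votes kept. Section~\ref{sec:algorithm} presents the rule that attains $\kappa(n)$.

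\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs and remainders.}
Let $V$ be a set of $n\ge3$ alternatives. A vote graph is a nonnegative vector $\q$ indexed by the ordered pairs of distinct alternatives. Its arcs are $A(\q)=\{(i,j):q_{ij}>0\}$. For any such vector $\x$ we write $|\x|=\sum x_{ij}$ and $x(P,Q)=\sum_{i\in P,\,j\in Q}x_{ij}$.

A \emph{circulation} is a vector $\x$ with $\mathbf 0\le\x\le\q$ whose inflow equals its outflow at every node. It may be fractional. It \emph{saturates} $(i,j)$ if $x_{ij}=q_{ij}$, and it is \emph{maximal} if $A(\q-\x)$ is acyclic. In that case we call $\rr=\q-\x$ a \emph{remainder}, and we write $i\succ j$ if $A(\rr)$ contains a path of positive length from $i$ to $j$.

The \emph{net score} of $i$ is $b_i=\sum_jq_{ij}-\sum_jq_{ji}$. Thus the remainders are exactly the vectors $\mathbf0\le\rr\le\q$ that are acyclic and have the same net scores as $\q$. Let $V^+$ and $V^-$ be the sets of alternatives with positive and negative net score. Put $w_i=|b_i|$, $w(P)=\sum_{i\in P}w_i$, and $S=w(V^+)=w(V^-)$. Flow decomposition \citep[Chapter~3]{amo} gives the following.

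\begin{observation}\label{obs:paths}
Every remainder is a sum of flows on simple paths from $V^+$ to $V^-$. The paths that start at $i\in V^+$ carry $w_i$ units in total, and those that end at $j\in V^-$ carry $w_j$ units.
\end{observation}

\noindent\textbf{Neutral rules.}
A \emph{rule} assigns a maximal circulation $\x(\q)$, and hence a partial order $\succ_{\q}$, to every vote graph. For a permutation $\gamma$ of $V$, let $\gamma\q$ be the relabeled vote graph. The rule is \emph{neutral} if $i\succ_{\q}j$ is always equivalent to $\gamma(i)\succ_{\gamma\q}\gamma(j)$. This is a condition on the partial order only. The circulation itself need not be symmetric.

A \emph{strong maximum circulation} maximizes $|\x|$ and, subject to this, saturates the fewest arcs. \citet{aghO} proved that all strong maximum circulations leave the same set of arcs, so they define a neutral rule.

An \emph{automorphism} of $\q$ is a permutation $\gamma$ with $\gamma\q=\q$.

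\begin{observation}\label{obs:auto}
The partial order that a neutral rule assigns to $\q$ is preserved by every automorphism $\gamma$ of $\q$. In particular, $i\succ\gamma(i)$ never holds.
\end{observation}

Indeed, $i\succ\gamma(i)$ would give a chain $i\succ\gamma(i)\succ\gamma^2(i)\succ\cdots$ that returns to $i$. Our lower bounds for neutral rules use only this observation, and only for integral $\q$.

\medskip
\noindent\textbf{Continuous rules.}
A rule is \emph{continuous} if $\x(\q)$ is a continuous function of the real vector $\q$. For these rules we use the following lemma, in which $\Delta_a=\{\lambda\in\mathbb R^a_+:\sum_i\lambda_i=1\}$.

\begin{lemma}[\citealp{kkm}]\label{lem:kkm}
Let $C_1,\dots,C_a$ be closed subsets of $\Delta_a$. If every $\lambda\in\Delta_a$ belongs to some $C_i$ with $\lambda_i>0$, then the sets $C_i$ have a common point.
\end{lemma}

\noindent\textbf{The two ratios.}
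Fix $n$. The \emph{removal ratio} of a rule is the least $\rho$ such that $|\x(\q)|\le\rho|\x'|$ for every $\q$ and every maximal circulation $\x'$ of $\q$. Its \emph{retention ratio} is the least $\rho$ such that $|\rr'|\le\rho|\q-\x(\q)|$ for every $\q$ and every remainder $\rr'$ of $\q$.

\begin{lemma}\label{lem:baseline}
Every rule has removal ratio at most $n/2$ and retention ratio at most $n-1$. For the strong maximum circulation both bounds are equalities.
\end{lemma}

\begin{proof}
Let $\x$ and $\x'$ be maximal circulations. Number the alternatives $1,\dots,n$ so that $i<j$ for every arc $(i,j)$ of $A(\q-\x')$. Then $x_{ij}\le q_{ij}=x'_{ij}$ whenever $i>j$. Flow conservation gives $\sum x_{ij}(i-j)=\sum x'_{ij}(i-j)=0$. With $\theta=n/(2n-2)\le1$, it follows that
\[
|\x|=\sum_{i,j}x_{ij}(i-j+1)\le\sum_{i>j}x'_{ij}(i-j+1)
=\sum_{i>j}x'_{ij}\big((1-\theta)(i-j)+1\big)+\sum_{i<j}x'_{ij}\,\theta(j-i).
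\]
Every coefficient on the right is at most $n/2$, so $|\x|\le\frac n2|\x'|$. The second bound holds because every remainder satisfies $S\le|\rr|\le(n-1)S$, by Observation~\ref{obs:paths}.

Now put one vote on each arc of the cycle $1,2,\dots,n,1$ and one vote on $(1,n)$. Every cycle uses $(n,1)$, so the only maximum circulation is the long cycle. It removes $n$ votes and keeps one. The cycle $1,n,1$ is also a maximal circulation. It removes two votes and keeps $n-1$.
\end{proof}

The first inequality in this proof is weak duality between circulations and the ``agony'' of a ranking \citep{gupte}.

\section{A Lower Bound on the Votes Removed}\label{sec:removal}

This section shows that the factor $n/2$ is asymptotically unavoidable for neutral rules. We begin with a simple graph that forces about half of this factor (Subsection~\ref{sec:ring}). We then construct a symmetric network with a small asymmetric blocking flow (Subsection~\ref{sec:network}) and turn it into a vote graph (Subsection~\ref{sec:main}).

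\subsection{An Illustrative Example}\label{sec:ring}

The next example adapts the gadget in the NP-hardness proof of \citet{aghO}. A long cycle can be broken cheaply at any one of its arcs, but the rule is unable to choose which.

\begin{proposition}\label{prop:ring}
For $n\ge5$, every neutral rule and every continuous rule has removal ratio at least $(n-2)/4$.
\end{proposition}

\begin{proof}
Let $a=n-2$, and call the alternatives $s,t,v_1,\dots,v_a$, with indices taken modulo $a$. For $\lambda\in\Delta_a$, let $\q(\lambda)$ have capacity $1$ on $(t,s)$ and on every \emph{ring arc} $(v_i,v_{i+1})$, and capacity $a\lambda_i$ on $(s,v_i)$ and $(v_{i+1},t)$. Some $\lambda_i$ is at least $1/a$. One unit of flow on the cycle $s,v_i,v_{i+1},t,s$ then saturates $(t,s)$ and a ring arc, so it is a maximal circulation with four votes. It suffices to find a $\lambda$ for which the rule saturates all $a$ ring arcs.

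For a neutral rule, take $\lambda$ uniform. Rotating the ring is an automorphism, so Observation~\ref{obs:auto} rules out $v_i\succ v_{i+1}$ for every $i$.

For a continuous rule, let $C_i$ be the closed set of those $\lambda$ for which the rule saturates $(v_i,v_{i+1})$. By maximality, each $\lambda$ lies in some $C_i$. If $\lambda_i=0$, then the only arc entering $v_i$ is $(v_{i-1},v_i)$, so $\lambda\in C_{i-1}$ as well. Going backward around the ring, we reach an index $j$ with $\lambda\in C_j$ and $\lambda_j>0$. Lemma~\ref{lem:kkm} supplies the required $\lambda$.
\end{proof}

Here four votes are spent to block one long cycle. To reach $n/2$ we must block many long cycles at a cost of only two votes each. At the same time, the arcs that make this possible must be of almost no use to a neutral rule.

\subsection{A Symmetric Network with a Small Blocking Flow}\label{sec:network}

Fix integers $k,d\ge1$. Call a subset of $\{1,\dots,2k+1\}$ \emph{large} if it has $k+1$ elements and \emph{small} if it has $k$ elements. Put
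\[
N=\binom{2k+1}{k},\qquad M=\binom{2k}{k}=\frac{k+1}{2k+1}\,N,\qquad W=N^d.
\]
There are $N$ large sets and $N$ small sets, and $M$ of the large sets contain the element $1$.

We define networks $D_0,\dots,D_d$, each with a source and a sink. The network $D_0$ is one arc of capacity $1$ from the source to the sink. Its copies will be called \emph{unit arcs}. For $j\ge1$, the network $D_j$ is obtained as follows.

\begin{enumerate}
\item Take a separate copy $D[X]$ of $D_{j-1}$ for every large or small set $X$.
\item Merge the sources of the copies indexed by large sets into the source of $D_j$. Merge the sinks of the copies indexed by small sets into the sink of $D_j$.
\item For every large set $X$ and every small set $Y\subset X$, add an arc of capacity $W+1$ from the sink of $D[X]$ to the source of $D[Y]$. These arcs and their later copies are called \emph{links}.
\end{enumerate}

A flow from the source to the sink is \emph{blocking} if it saturates an arc of every source--sink path.

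\begin{lemma}\label{lem:network}
For $0\le j\le d$, the network $D_j$ has at most $2(2N)^j$ nodes and satisfies the following.
\begin{enumerate}
\item Its nodes form layers $1,\dots,2^{j+1}$. The first layer consists of the source and the last of the sink, and every arc goes from one layer to the next. Exactly $N^j$ arcs leave each odd layer, and they are unit arcs. The arcs leaving even layers are links.
\item For any two nodes in the same layer, some layer-preserving automorphism of $D_j$ maps one to the other.
\item There is an integral blocking flow of value $M^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims hold for $j=0$, and we proceed by induction. The network $D_j$ is made of $2N$ copies of $D_{j-1}$, which gives the bound on the number of nodes. Its first $2^j$ layers are the unions of the corresponding layers of the $N$ copies indexed by large sets. Its last $2^j$ layers come in the same way from the small sets. The new links leave layer $2^j$, which is even. This proves (1).

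A permutation of $\{1,\dots,2k+1\}$ preserves inclusion, so it induces a layer-preserving automorphism of $D_j$ that permutes the copies. In this way any copy can be mapped to any other copy indexed by a set of the same size. A layer-preserving automorphism of $D_{j-1}$ fixes the source and the sink, so it can be applied inside one copy while all other nodes stay fixed. Composing automorphisms of these two kinds proves (2).

For (3), consider the $M$ pairs $(X,X\setminus\{1\})$ in which $X$ is large and contains $1$. No set occurs in two pairs. For each pair, use the blocking flow of value $M^{j-1}$ in both copies, and send $M^{j-1}\le W$ units along the link between them. This is a flow of value $M^j$. Every source--sink path of $D_j$ traverses a copy $D[X]$ and then a copy $D[Y]$ with $Y\subset X$. If $1\in X$, then $D[X]$ carries a blocking flow. Otherwise $1\notin Y$, and $D[Y]$ carries one.
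\end{proof}

\subsection{Neutral Rules Cannot Improve the Leading Term}\label{sec:main}

Logarithms are to base $2$.

\begin{theorem}\label{thm:removal}
For every sufficiently large $n$ there are an integral vote graph $\q$ with $n$ alternatives and no cycle of length two, and an integral maximal circulation $\x'$, such that every neutral rule satisfies
\[
|\x(\q)|\ \ge\ \left(\frac12-O\!\left(\frac{(\log\log n)^2}{\log n}\right)\right)n\,|\x'|.
\]
Moreover, $|\x'|=\frac{2+o(1)}{n}|\q|$, while $|\x(\q)|=(1-o(1))|\q|$ for every neutral rule.
\end{theorem}

\begin{proof}
Let $d=\lceil\log\log n\rceil$ and $k=\lfloor(\log n)/(8d)\rfloor$. Since $2N\le2^{2k+1}$, the network $D_d$ has at most $2\cdot2^{(2k+1)d}\le4n^{1/4}\log n$ nodes, and hence $o(n)$ arcs. Let $s$ and $t$ be its source and sink. We obtain $\q$ by adding two routes from $t$ back to $s$:
\begin{enumerate}
\item a single arc $(t,s)$ of capacity $M^d$;
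\item a \emph{long path} through new nodes, each of whose arcs has capacity $W+1$.
\end{enumerate}
We use enough new nodes to bring the total to $n$. The long path then has $L=n-O(n^{1/4}\log n)$ arcs. There is no cycle of length two, because $D_d$ has more than two layers.

Let $\x'$ consist of the blocking flow of Lemma~\ref{lem:network} together with $M^d$ units on $(t,s)$. Every cycle of the vote graph contains an $s$--$t$ path of $D_d$, so $\x'$ is maximal. Each such path has $2^{d+1}-1$ arcs. Therefore
\begin{equation}\label{eq:cheap}
|\x'|=2^{d+1}M^d.
\end{equation}

Now let $\x$ be the circulation chosen by a neutral rule. Its restriction to $D_d$ is an $s$--$t$ flow of some value $\varphi$, and exactly $\varphi$ units pass from each layer to the next. By Lemma~\ref{lem:network}(1), $\varphi\le W$. Hence $\x$ saturates no link and no arc of the long path. In particular, $t\succ s$.

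Let $U$ consist of $s$ and all nodes $v$ of $D_d$ with $s\succ v$. The automorphisms in Lemma~\ref{lem:network}(2) fix $s$ and $t$, so they extend to automorphisms of $\q$. By Observation~\ref{obs:auto} they preserve $U$. Thus $U$ is a union of layers. It contains the first layer, and it does not contain the last because $t\succ s$. Consequently some layer lies in $U$ while the next is disjoint from $U$. Every arc between these two layers is saturated, since otherwise its head would be in $U$. These arcs cannot be links, so they are $W$ unit arcs, and $\varphi=W$.

At most $M^d$ units return to $s$ along $(t,s)$. The others use the long path, and so
\begin{equation}\label{eq:costly}
|\x|\ge L\,(N^d-M^d).
\end{equation}
Since $N/(2M)=1-1/(2k+2)$, equations (\ref{eq:cheap}) and (\ref{eq:costly}) give
\[
\frac{|\x|}{|\x'|}\ge\frac L2\left(\Big(1-\frac1{2k+2}\Big)^{d}-2^{-d}\right)
\ge\frac L2\left(1-\frac{4d^2}{\log n}-\frac1{\log n}\right).
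\]
This proves the first assertion.

All capacities are at most $W+1$, only $o(n)$ arcs lie outside the long path, and $W\to\infty$. Hence $|\q|=(1+o(1))nW$. As $d/k\to0$, we also have $(2M)^d=(1+o(1))W$, and therefore $M^d=o(W)$. The remaining assertions now follow from (\ref{eq:cheap}) and (\ref{eq:costly}).
\end{proof}

Together with Lemma~\ref{lem:baseline}, this shows that all neutral rules have the same removal ratio up to a factor of $1+o(1)$.

\section{A Lower Bound for the Votes Kept}\label{sec:retention}

A rule could remove far too many votes and still keep a good share of what can be kept. We next bound that share. In the construction, almost all votes can be kept along a long path if one of $a$ interchangeable losers is ranked ahead of the others.

\begin{theorem}\label{thm:retention}
For $n\ge3$, every neutral rule and every continuous rule has retention ratio at least $\kappa(n)$.
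\end{theorem}

\begin{proof}
Fix $a\in\{1,\dots,n-1\}$. Call the alternatives $s$, $t_1,\dots,t_a$ and $p_1,\dots,p_{n-1-a}$, where the indices of the $t_i$ are taken modulo $a$. Let $\mathbf{H}_i$ be one unit of flow on the Hamiltonian cycle
\[
s,\ t_i,\ p_1,\dots,p_{n-1-a},\ t_{i+1},\dots,t_{i+a-1},\ s.
\]
Let $\rr^0$ have one vote on each arc $(s,t_i)$. For $\lambda\in\Delta_a$, define
\[
\q(\lambda)=\rr^0+a^2\sum_{i=1}^a\lambda_i\mathbf{H}_i.
\]
For every $\lambda$, the net score of $s$ is $a$, that of each $t_i$ is $-1$, and all other net scores are zero.

Choose $i$ with $\lambda_i\ge1/a$, so that every arc of $\mathbf{H}_i$ has capacity at least $a$. Send one unit from $s$ to each $t_j$ along $\mathbf{H}_i$. The result $\rr'$ respects the capacities, is acyclic, and has the correct net scores. It is therefore a remainder, and
\[
|\rr'|=1+\sum_{\ell=n-a+1}^{n-1}\ell=a\Big(n+\frac12-\frac{n-1}a-\frac a2\Big).
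\]
It suffices to find a $\lambda$ for which the remainder $\rr$ of the rule has only $a$ votes.

For a neutral rule, take $\lambda$ uniform. Every cyclic shift of the $t_i$ is an automorphism. By Observation~\ref{obs:auto}, no path of $A(\rr)$ contains two of the $t_i$. Every arc leaving $s$ ends at some $t_i$, so each path in the decomposition of Observation~\ref{obs:paths} is a single arc. Hence $|\rr|=a$.

For a continuous rule, let $C_i$ be the closed set of those $\lambda$ for which $r_{st_i}\ge1$. Observation~\ref{obs:paths} gives $\sum_ir_{st_i}=a$. If $\lambda_j=0$, then $(s,t_j)$ has capacity $1$. Thus the numbers $r_{st_i}$ with $\lambda_i>0$ have average at least $1$, and $\lambda$ belongs to some $C_i$ with $\lambda_i>0$. By Lemma~\ref{lem:kkm}, there is a $\lambda$ for which $\rr\ge\rr^0$. Then $\rr-\rr^0$ is a circulation with acyclic support, so it is zero. Again $|\rr|=a$.
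\end{proof}

\section{Attaining the Best Retention Ratio in Polynomial Time}\label{sec:algorithm}

We now show that Theorem~\ref{thm:retention} is exact for neutral rules. By Observation~\ref{obs:paths}, a rule can have a retention ratio close to $n-1$ only if its remainder sometimes consists mostly of single arcs from $V^+$ to $V^-$. Our rule therefore gives priority to removing the direct votes for alternatives of high net score over alternatives of low net score. The rule is defined in Subsection~\ref{sec:threshold} and analyzed in Subsection~\ref{sec:analysis}.

\subsection{The ``Threshold'' Algorithm}\label{sec:threshold}

A \emph{threshold set} in $V^+$ is a set of the form $\{i\in V^+:w_i\ge\theta\}$ with $\theta>0$. It may be empty. Threshold sets in $V^-$ are defined in the same way. On each side the threshold sets are nested, so each is determined by its cardinality. For threshold sets $P\subseteq V^+$ and $Q\subseteq V^-$, define the \emph{gain}
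\[
g(P,Q)=w(P)+w(Q)-S-\min_{\x}\big(q(P,Q)-x(P,Q)\big),
\]
where the minimum is over all circulations. Let $g^*$ be the largest gain. Note that $g^*\ge g(V^+,\emptyset)=0$.

\medskip
\noindent\underline{\sf Algorithm 1}:\\
01.\quad Compute $g(P,Q)$ for all threshold sets $P\subseteq V^+$ and $Q\subseteq V^-$.\\
02.\quad Among the pairs with gain $g^*$, let $(P^*,Q^*)$ have the lexicographically least $(|P^*|,|Q^*|)$.\\
03.\quad Let $\mathcal X$ be the set of circulations that maximize $x(P^*,Q^*)$ and, subject to this, maximize $|\x|$.\\
04.\quad {\bf for each} arc $e\in A(\q)$, find a member $\x^e$ of $\mathcal X$ with the least flow on $e$.\\
05.\quad Return the average of the $\x^e$, or $\mathbf0$ if there are no arcs.
\medskip

Lines 04 and 05 are the averaging device by which \citet{aghO} construct a strong maximum circulation.

\begin{lemma}\label{lem:rule}
Algorithm 1 defines a neutral rule and runs in polynomial time on rational input. Its remainder $\rr$ satisfies $|\rr|\ge S+g^*$.
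\end{lemma}

\begin{proof}
The algorithm solves $O(n^2)$ linear programs of polynomial size. Adding flow around a cycle increases $|\x|$ and does not decrease $x(P^*,Q^*)$, so every member of $\mathcal X$ is maximal. Since $\mathcal X$ is convex, it contains the output. An arc is unsaturated in the output if and only if it is unsaturated in some member of $\mathcal X$. The definitions of $P^*$, $Q^*$ and $\mathcal X$ commute with relabeling, so the rule is neutral.

Decompose $\rr$ as in Observation~\ref{obs:paths}. A path with only one arc starts outside $P^*$, ends outside $Q^*$, or is an arc from $P^*$ to $Q^*$. The total flow on such paths is therefore at most
\[
(S-w(P^*))+(S-w(Q^*))+r(P^*,Q^*)=S-g^*.
\]
Hence at least $g^*$ of the $S$ units travel on paths with two or more arcs.
\end{proof}

\subsection{The Gain Bounds Every Remainder}\label{sec:analysis}

For $z\ge0$, define
\[
h(z)=\min_{a=1,2,\dots}\ \frac1a\Big(z+\frac{(a-1)(a-2)}2\Big).
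\]

\begin{lemma}\label{lem:h}
The function $h$ has the following properties.
\begin{enumerate}
\item It is nondecreasing and subadditive, and $0\le h(z)\le z$.
\item Any $a$ distinct nonnegative integers with maximum $z$ have sum at least $a\,h(z)$.
\item $h(n-2)=n-1-\kappa(n)\le\kappa(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a minimum of increasing affine functions, $h$ is nondecreasing and concave. It is nonnegative, and taking $a=1$ gives $h(z)\le z$. A concave function on $[0,\infty)$ with $h(0)=0$ is subadditive. This proves (1). In (2), the $a-1$ integers other than $z$ sum to at least $0+1+\dots+(a-2)$.

For (3), a direct calculation gives
\[
n-1-\frac1a\Big(n-2+\frac{(a-1)(a-2)}2\Big)=n+\frac12-\frac{n-1}a-\frac a2.
\]
When $a$ increases by one, the right side changes by $\frac{n-1}{a(a+1)}-\frac12$, which is negative for $a\ge n-1$. Its maximum over all positive integers is therefore $\kappa(n)$. Taking $a=n-1$ shows that $\kappa(n)\ge n/2$, which gives the inequality.
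\end{proof}

\begin{lemma}\label{lem:upper}
Every remainder $\rr'$ satisfies $|\rr'|\le(n-1)S-h(n-2)\,(S-g^*)$.
\end{lemma}

\begin{proof}
Choose a bijection $\pi:V\to\{0,\dots,n-1\}$ that increases along every arc of $A(\rr')$. For such an arc $(u,v)$, let $\sigma_{uv}=\pi(v)-\pi(u)-1\ge0$ be the number of positions that it skips. Let $\alpha_i=\pi(i)$ for $i\in V^+$, and $\alpha_j=n-1-\pi(j)$ for $j\in V^-$. Since $\rr'$ has net scores $b$,
\[
\sum_{(u,v)}r'_{uv}(\sigma_{uv}+1)=-\sum_{i\in V}b_i\pi(i)=(n-1)S-\sum_{i\in V^+\cup V^-}w_i\alpha_i.
\]

We first bound the last sum from below. For $i\in V^+$, let $\beta_i=\max\{\alpha_u:u\in V^+,\ w_u\ge w_i\}$, and define $\beta_j$ for $j\in V^-$ in the same way. Let $T$ be a nonempty threshold set on either side. The integers $\alpha_i$ with $i\in T$ are distinct, and their maximum is at least $\beta_i$ for every $i\in T$. Lemma~\ref{lem:h} gives $\sum_{i\in T}\alpha_i\ge\sum_{i\in T}h(\beta_i)$. Integrating this inequality over the threshold $\theta>0$, on each side, yields $\sum w_i\alpha_i\ge\sum w_ih(\beta_i)$. Therefore
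\begin{equation}\label{eq:loss}
(n-1)S-|\rr'|\ \ge\ \sum_{i\in V^+}w_ih(\beta_i)+\sum_{(u,v)\in A(\rr')}r'_{uv}\sigma_{uv}+\sum_{j\in V^-}w_jh(\beta_j).
\end{equation}

We next build an auxiliary network in which the terms on the right of (\ref{eq:loss}) appear as capacities times costs. It has a source, a sink, the nodes of $V^+\cup V^-$, and the following arcs.
\begin{enumerate}
\item For each $i\in V^+$, there is an arc from the source to $i$ with capacity $w_i$ and cost $h(\beta_i)$.
\item For each $j\in V^-$, there is an arc from $j$ to the sink with capacity $w_j$ and cost $h(\beta_j)$.
\item For each $e=(u,v)\in A(\rr')$ with $u\in V^+$ and $v\in V^-$, there are two new nodes $e_1,e_2$ and an arc $(e_1,e_2)$ with capacity $r'_{uv}$ and cost $\sigma_{uv}$.
\item For each such $e$, there are arcs of infinite capacity and zero cost from every $i\in V^+$ with $w_i\le w_u$ to $e_1$, and from $e_2$ to every $j\in V^-$ with $w_j\le w_v$.
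\end{enumerate}

We claim that this network has a flow of value at least $S-g^*$. Consider a cut of finite capacity. Let $I$ be the part of $V^+$ on the source side, and let $J$ be the part of $V^-$ on the sink side. Let $P\supseteq I$ and $Q\supseteq J$ be the smallest threshold sets containing them. Suppose that $e=(u,v)\in A(\rr')$ has $u\in P$ and $v\in Q$. Some $i\in I$ has $w_i\le w_u$, so $e_1$ is on the source side. Similarly, $e_2$ is on the sink side. The capacity of the cut is thus at least
\[
(S-w(I))+(S-w(J))+r'(P,Q)\ \ge\ 2S-w(P)-w(Q)+r'(P,Q)\ \ge\ S-g(P,Q)\ \ge\ S-g^*.
\]
The second inequality holds because $\q-\rr'$ is a circulation. The max-flow min-cut theorem proves the claim.

Every source--sink path passes through nodes $i,e_1,e_2,j$, where $e=(u,v)$, $\beta_i\ge\alpha_u$ and $\beta_j\ge\alpha_v$. By Lemma~\ref{lem:h}(1), its cost is at least
\[
h(\alpha_u)+h(\sigma_{uv})+h(\alpha_v)\ \ge\ h(\alpha_u+\sigma_{uv}+\alpha_v)=h(n-2).
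\]
The flow in the claim therefore costs at least $h(n-2)(S-g^*)$. All costs are nonnegative, so the capacities imply that it costs at most the right side of (\ref{eq:loss}).
\end{proof}

\begin{theorem}\label{thm:algorithm}
For every $n\ge3$, the least retention ratio of a neutral rule is exactly $\kappa(n)$. It is attained by Algorithm 1.
\end{theorem}

\begin{proof}
Let $\rr$ be the remainder of Algorithm 1, and let $\rr'$ be any remainder. By Lemmas~\ref{lem:upper}, \ref{lem:h}(3) and~\ref{lem:rule}, and because $g^*\ge0$,
\[
|\rr'|\le\kappa(n)\,S+h(n-2)\,g^*\le\kappa(n)(S+g^*)\le\kappa(n)|\rr|.
\]
Theorem~\ref{thm:retention} gives the matching lower bound.
\end{proof}

For example, with $51$ alternatives the strong maximum circulation has retention ratio $50$, and the best neutral rule has retention ratio $41.5$.

\section{Conclusion}

The strong maximum circulation discards at least as many votes as any other cycle-removal method on every vote graph. In the worst case, however, nearly all of this loss is already forced by the demand for a single outcome that ignores the names of the alternatives. A neutral rule can lower the removal ratio $n/2$ by at most $o(n)$. It can lower the retention ratio from $n-1$ to $\kappa(n)=n-\sqrt{2n}+O(1)$ and no further. Algorithm 1 is optimal among neutral rules in the second measure and asymptotically optimal in the first. Once neutrality is required, polynomial running time therefore costs nothing further in the second measure and at most a lower-order term in the first.

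These statements concern the worst case over all vote graphs. In our extremal examples most pairs of alternatives are never compared, and we make no claim about typical data or restricted classes of elections. We leave two questions open. The first is the size of the lower-order term in the best neutral removal ratio, which Theorem~\ref{thm:removal} bounds by $O(n(\log\log n)^2/\log n)$. The second is the best removal ratio of a continuous rule, for which our bounds are $(n-2)/4$ and $n/2$.

\end{document}
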